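\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{Position and Rank Determination for Unlabeled Low-Rank Data Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual conditions for unique completability of a low-rank matrix or tensor presuppose that the position of every sample is known. We study the case where only the unordered list of sampled values is given. Gortler, Theran and Thurston proved that labels are unnecessary for generic distance data, and asked what happens in matrix completion. For generic matrices of rank $r\ge2$, we answer this question for every sampling pattern that passes the standard stress test for unique completability. The values determine the matrix, up to permutations and transposition, if and only if the pattern satisfies an explicit counting condition, and then they also determine its size and rank. In particular, they do so for every pattern that is finitely completable in rank $r+1$. We then treat generic $n\times\dots\times n$ tensors of fixed order and fixed mode ranks $(m_1,\dots,m_d)$, in a class of models that includes the CP, Tucker and tensor-train formats. Under random sampling, with high probability, the values determine the positions, the model and the tensor exactly when every slice of mode $k$ contains at least $m_k+1$ samples, for every $k$.

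\begin{IEEEkeywords}
Low-rank data completion, unlabeled data, rank estimation, stress matrix, CP rank, Tucker rank, tensor-train rank.
\end{IEEEkeywords}
\end{abstract}

\section{Introduction}

Whether a generic low-rank matrix or tensor can be recovered from some of its entries is governed by the positions of those entries. Conditions on the sampling pattern for finite or unique completability have been obtained from rigidity theory and algebraic geometry \cite{SC,KTT,PBN,JJT,HT}. The rank need not be known in advance. Following \cite{PN}, Ashraphijuo, Wang and Aggarwal \cite{AWA} bounded the unknown rank by the rank of a given completion. Their idea is that generic data do not fit an overdetermined model by accident: part of the samples leaves finitely many candidates, and a further sample rules out the false ones.

However, in applications such as record linkage, the correspondence between values and positions may be lost as well \cite{UHV,YPT}. For distance data this situation is well understood. Gortler, Theran and Thurston \cite{GTT} proved that, in dimension at least two, a generic configuration with enough points is determined by unlabeled distances whenever it is determined by the labeled ones; see also \cite{GGJ}. In \cite[Section 7.3]{GTT} they asked whether their results carry over to matrix completion. They showed by example that unique completability alone is not enough, traced this to the fact that the stress criterion is not necessary for unique completability, and left the relationship between the two problems open. The closest positive results that we know are those of Tsakiris \cite{Ts}, who allows an arbitrary permutation but observes a whole matrix or a whole ladder of known shape, and of Yao, Peng and Tsakiris \cite{YPT}, who allow missing entries but assume that the pattern is known and that values are shuffled only within columns.

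In this paper the pattern, the assignment of values to positions and the rank are all unknown. For matrices, we give a necessary and sufficient condition for recovery among all patterns that pass the stress test (Theorem \ref{thm:matrix}). A finitely completable pattern with a stress of maximal rank always allows recovery if it is square, but not always if it is rectangular. For tensors, we give a deterministic sufficient condition (Theorem \ref{thm:tensor}) and an exact criterion under random sampling (Theorem \ref{thm:random}). Hamaguchi and Tanigawa \cite{HT} recover a generic tensor of CP rank $r$ from $n\log n+(r+o(1))n\log\log n$ random entries with known positions. We show that the same number suffices without the positions, the rank or the format, and that it is then sharp. All of our results concern identifiability, and we give no efficient algorithm.

To see why values can reveal positions, take the four entries of a generic $2\times2$ matrix of rank one. Only one way of pairing them gives equal products, and this pairing identifies the two diagonals. In general, we apply the idea of \cite{AWA} to a competing placement of the values, instead of only to a competing rank. As in \cite{GTT}, a competitor that fits must produce the same variety of sample vectors as the true model. Our main observation is that rescaling a row, column or slice of the competitor is then a symmetry of this variety. We determine all such diagonal symmetries and read the positions off from them.

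Section \ref{sec:models} describes the data models and the problem. Section \ref{sec:matrix} treats matrices. Section \ref{sec:tensor} gives the deterministic and probabilistic analyses for tensors, and Section \ref{sec:concl} contains the conclusions.

\section{Data Models and Problem Statement}\label{sec:models}

\subsection{Matrix and Tensor Models}

Let $d\ge2$ and $[n]=\{1,\dots,n\}$, and let $\cP=[n_1]\times\dots\times[n_d]$ be the set of positions. A \emph{slice} of mode $k$ consists of all positions with a given $k$-th coordinate. When a mode $k$ is under discussion, we write a position as $(i,y)$, where $i$ is its $k$-th coordinate and $y$ lists the others. The $k$-th matricization of a tensor has rows indexed by $i$ and columns indexed by $y$, and its rank is the \emph{mode-$k$ rank}. The entrywise product is denoted by $\odot$, and exponentials of arrays are entrywise. Orthogonality refers to the standard bilinear form. A function on $\cP$ is \emph{additive} if it has the form $u_1(x_1)+\dots+u_d(x_d)$.

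\begin{definition}
A model is a nonzero irreducible closed subvariety $\cM\subseteq\CC^{\cP}$ that is defined over $\QQ$ and is invariant under invertible linear maps in each mode. Its mode ranks $\underline m=(m_1,\dots,m_d)$ are the largest mode ranks of its members, and $m=\max_k m_k$.
\end{definition}

For $d=2$, the models are the varieties of matrices of rank at most $r$, of dimension $r(n_1+n_2-r)$. For larger $d$ and large sizes, examples are the closures of the following sets:
\begin{itemize}
\item tensors of CP rank $r$, where $m_k=r$;
\item tensors of Tucker rank $(m_1,\dots,m_d)$;
\item tensors of tensor-train (TT) rank $(u_1,\dots,u_{d-1})$, where $m_k=u_{k-1}u_k$ and $u_0=u_d=1$.
\end{itemize}

A point of an irreducible variety defined over $\QQ$ is \emph{generic} if it lies in no proper subvariety defined over $\QQ$. In each example, real factors drawn from a joint density give a generic tensor with probability one. We use the following standard facts about a dominant polynomial map defined over $\QQ$. Generic points have generic images, and generic points of the target have preimages. If source and target have the same dimension, these preimages are generic and finite in number, and the differential at each of them is an isomorphism.

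Being closed, a model is preserved by all linear maps in each mode, so it contains all rank-one tensors. Hence the entries of a generic member are nonzero and distinct.

\subsection{Problem Statement}

Let $U$ be generic in a model $\cM$, where $n_k\ge\max\{3,m+1\}$ for all $k$, and let $\Omega\subseteq\cP$ be the set of sampled positions. The observer receives only the set of numbers $\{U(x):x\in\Omega\}$. A \emph{relabeling} is a bijection between two sets of positions that permutes the modes and permutes the indices within each mode. No observer can detect a relabeling.

\begin{definition}
An unlabeled completion consists of a model $\cM'\subseteq\CC^{\cP'}$ of order $d$, a member $U'\in\cM'$ and an injective map $\varphi:\Omega\to\cP'$ such that $U'(\varphi(x))=U(x)$ for all $x\in\Omega$. It is admissible if $\dim\cM'\le\dim\cM$. It is correct if some relabeling extends $\varphi$ and carries $U$ to $U'$ and $\cM$ to $\cM'$. We say that the values determine $U$ if every admissible unlabeled completion with $\cP'=\cP$ is correct.
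\end{definition}

Thus the true model should be the only one of least dimension that explains the values. Some such restriction is needed, because any list fits into an array of high rank, or on the diagonal of a large rank-one matrix. For matrices of a given size, admissibility just says that the rank does not exceed the true rank. The competitor $U'$ may be complex and is not assumed to be generic.

Let $\pi:\CC^{\cP}\to\CC^\Omega$ be the restriction map, let $\cV$ be the closure of $\pi(\cM)$, and let $\cL\subseteq\CC^\Omega$ consist of the restrictions of additive functions. The pattern is \emph{finitely completable} if $\dim\cV=\dim\cM$. Equivalently, $\pi$ is injective on the tangent space $T_U\cM$. For an unlabeled completion, define $\pi'(W)=W\circ\varphi$, and define $\cV'$ and $\cL'$ in the same way from $\pi'$.

\subsection{Consequences of Genericity}

The first lemma is the form in which we use the idea of \cite{AWA}. Its first part is also the opening step of \cite{GTT}.

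\begin{lemma}\label{lem:fit}
Let $\Omega$ be finitely completable. Every admissible unlabeled completion has the following properties.

(i) $\cV'=\cV$, $\dim\cM'=\dim\cM$, and $U'$ is generic in $\cM'$.

(ii) $e^{tw}\odot\cV=\cV$ for all $w\in\cL'$ and $t\in\CC$.

(iii) The map $\pi'$ is injective on additive functions.
\end{lemma}

\begin{proof}
The variety $\cV'$ is defined over $\QQ$ and contains the generic point $\pi(U)$ of $\cV$. Hence $\cV\subseteq\cV'$. Since $\cV'$ is irreducible and $\dim\cV'\le\dim\cM'\le\dim\cM=\dim\cV$, (i) follows. If $g$ is additive on $\cP'$, multiplication by $e^{tg}$ rescales slices and so preserves $\cM'$. This gives (ii). If $g\neq0$ and $\pi'(g)=0$, the tensors $e^{tg}\odot U'$ are infinitely many preimages of $\pi(U)$, contrary to (i).
\end{proof}

Call $y_1,\dots,y_q$ \emph{scattered} if any two of them differ in every coordinate. We use the same word for the positions $(i,y_1),\dots,(i,y_q)$ of a slice. A \emph{scattered $q$-block} is a $q\times q$ submatrix of a matricization whose columns are scattered.

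\begin{lemma}\label{lem:block}
Fix a model and a mode $k$.

(i) Every scattered $m_k$-block of a generic member is invertible.

(ii) As the member varies, a given scattered $(m_k+1)$-block ranges over a dense subset of the singular matrices.
\end{lemma}

\begin{proof}
Some member has an invertible $m_k\times m_k$ submatrix in its $k$-th matricization. Linear maps that copy slices move this submatrix to any prescribed scattered block. The determinant of that block is therefore a nonzero polynomial on the model, which proves (i). By (i), a scattered $(m_k+1)$-block of a generic member has rank $m_k$ and a kernel vector without zero entries. Within the model we can multiply the block on the left by any matrix, and we can rescale its columns separately using another mode. This produces every matrix having a kernel vector without zero entries.
\end{proof}

The next lemma gives a necessary condition common to all models.

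\begin{lemma}\label{lem:nec}
If some slice of mode $k$ contains at most $m_k$ samples, the values do not determine $U$.
\end{lemma}

\begin{proof}
If the slice has no samples, replace it by zero. Otherwise move its sampled values to scattered positions of the same slice, so that at least one value changes position. By Lemma \ref{lem:block}(i), some linear combination of $m_k$ other slices of mode $k$ takes these values at the new positions. Replace the slice by this combination. In both cases we obtain an unlabeled completion $U'\in\cM$ that differs from $U$, and only in this slice. As the entries of $U$ are distinct, a relabeling carrying $U$ to $U'$ would fix every position outside the slice. It would then be the identity, a contradiction.
\end{proof}

\section{Matrix Case}\label{sec:matrix}

Let $U=AB^\top$ be a generic $n_1\times n_2$ matrix of rank $r$, where $2\le r<\min\{n_1,n_2\}$, and denote the rows of $A$ and $B$ by $a_i$ and $b_j$. Any $r$ rows of $A$ are independent, and likewise for $B$. Let $R_j$ be the set of sampled rows in column $j$. For a set $J$ of columns, let $R(J)=\bigcup_{j\in J}R_j$.

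The space $T_U\cM$ consists of the matrices $\alpha B^\top+A\beta^\top$. A \emph{stress} is a matrix $\omega$ supported on $\Omega$ with $A^\top\omega=0$ and $\omega B=0$. The stresses form the orthogonal complement of $\pi(T_U\cM)$. We work with two assumptions.

{\bf Assumption $S_r$}: The pattern is finitely completable in rank $r$, and every vector $u$ with $u^\top\omega=0$ for all stresses $\omega$ belongs to the column space $\col U$.

{\bf Assumption $C_r$}: Every column contains at least $r+1$ samples, and every partition of the columns into $h\ge2$ nonempty sets $J_1,\dots,J_h$ satisfies
\begin{equation}\label{eq:count}
\sum_{l=1}^h\bigl(|R(J_l)|-r\bigr)>n_1-r.
\end{equation}

The stress test for unique completability \cite{SC,KTT} asks for finite completability and a stress of rank $\min\{n_1,n_2\}-r$. If we transpose so that $n_1\le n_2$, the left kernel of such a stress is $\col U$. Hence every pattern passing the test satisfies $S_r$. The use of the common kernel of all stresses comes from \cite{GHT}.

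We will repeatedly use the following fact. A subscript $R$ selects a set of rows.

\begin{lemma}\label{lem:scalar}
Suppose that any $r$ rows of $A$ are independent, $|R|\ge r+1$, $D$ is diagonal, and $(DA)_R=A_R\Gamma$ for some $\Gamma$. Then $D$ is constant on $R$.
\end{lemma}

\begin{proof}
Any $r+1$ of these rows satisfy a relation $\sum\nu_ia_i=0$ that is unique up to scale and has no zero coefficient. Multiplying by $\Gamma$ gives $\sum\nu_iD_{ii}a_i=0$, so the $D_{ii}$ involved are equal.
\end{proof}

\subsection{Rank Analysis}

Under $S_r$, the tangent space of $\cV$ remembers the column space. Sets of points with a common tangent space play a similar role for distances in \cite{GHT,GTT}.

\begin{lemma}\label{lem:tangent}
Assume $S_r$. There is a dense open set $\cV^\circ$ of smooth points of $\cV$, defined over $\QQ$ and contained in $\pi(\cM)$, with the following property. If $W\in\cM$ and $z=\pi(W)\in\cV^\circ$, then $W$ has rank $r$, $\pi$ maps $T_W\cM$ isomorphically onto $T_z\cV$, and $\col W$ depends only on the subspace $T_z\cV$.
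\end{lemma}

\begin{proof}
Consider the matrices $W$ of rank $r$ for which $\pi$ is injective on $T_W\cM$ and the common left kernel of the stresses is $\col W$. They form a constructible set defined over $\QQ$ that contains $U$. Its complement in $\cM$ thus has dimension less than $\dim\cV$. Remove from $\cV$ the closure of the image of this complement, the closure of $\cV\setminus\pi(\cM)$, and the singular points. At a remaining point, $\pi(T_W\cM)=T_z\cV$ by dimension, and $\col W$ is the common left kernel of $(T_z\cV)^\perp$.
\end{proof}

This bounds the rank of a competitor of any size.

\begin{lemma}\label{lem:rank}
Assume $S_r$ and $C_r$. The model of an admissible unlabeled completion has rank $s\le r$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:fit}, $U'=A'B'^\top$ is generic of rank $s$. For $\Gamma\in\CC^{s\times s}$ near the identity, $z_\Gamma=\pi'(A'\Gamma B'^\top)$ lies in $\cV^\circ$. The tangent space of $\cM'$ at $A'\Gamma B'^\top$ does not depend on $\Gamma$. Hence $T_{z_\Gamma}\cV$ contains, and so equals, $\pi'(T_{U'}\cM')=T_{\pi(U)}\cV$. By Lemma \ref{lem:tangent}, $z_\Gamma$ is the restriction of a matrix with column space $\col U$. Its entries at $r+1$ samples from one column of $U$ therefore satisfy a nontrivial linear relation independent of $\Gamma$.

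These entries are the linear forms $a'_i\Gamma b'^\top_j$ at $r+1$ distinct positions $(i,j)$. If $s\ge r+1$, the rows of $A'$ involved are independent, and so are those of $B'$. The forms are then independent, a contradiction.
\end{proof}

\subsection{Symmetry Analysis}

Throughout this subsection we assume $S_r$ and $C_r$, and we fix $w\in\CC^\Omega$ such that $e^{tw}\odot\cV=\cV$ for all $t$. Our aim is to show that $w\in\cL$. Let $D_j$ be the diagonal matrix with entries $w(i,j)$ for $i\in R_j$ and zero elsewhere. We now let $A$ vary, and call it \emph{general} if it lies in a suitable dense Zariski open set.

\begin{lemma}\label{lem:deriv}
For general $A$ there are matrices $\dot A$ and $\Gamma_1,\dots,\Gamma_{n_2}$ such that
\begin{equation}\label{eq:deriv}
(\dot A-D_jA)_{R_j}=A_{R_j}\Gamma_j\qquad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
Choose $B$ without zero rows such that $z=\pi(AB^\top)\in\cV^\circ$. By the inverse function theorem, $e^{tw}\odot z=\pi(A(t)B(t)^\top)$ for small $t$, with analytic factors and $A(0)=A$. For $\Gamma$ near the identity, $\cV$ has the same tangent space at $z_\Gamma=\pi(A\Gamma B^\top)$ as at $z$. Multiplication by $e^{tw}$ is a linear automorphism of $\cV$, so the tangent spaces at $e^{tw}\odot z_\Gamma$ and $e^{tw}\odot z$ also coincide. By Lemma \ref{lem:tangent}, the vector $e^{tD_j}A\Gamma b_j^\top$ agrees on $R_j$ with a vector in $\col A(t)$; here $e^{tD_j}$ is the matrix exponential. The vectors $\Gamma b_j^\top$ span $\CC^r$. Thus $(e^{tD_j}A)_{R_j}=A(t)_{R_j}H_j(t)$ for some $H_j(t)$. Since $A_{R_j}$ has rank $r$, $H_j$ is analytic and $H_j(0)$ is the identity. Differentiating at $t=0$ gives \eqref{eq:deriv}.
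\end{proof}

For a set $R$ of at least $r$ rows, let $N(R)$ be the space of vectors $\nu$ supported on $R$ with $\nu^\top A=0$. It has dimension $|R|-r$. It has a basis of vectors each supported on $r$ fixed rows of $R$ and one further row. Consequently
\begin{equation}\label{eq:union}
N(R)+N(R')=N(R\cup R')\qquad\text{if }|R\cap R'|\ge r.
\end{equation}
A \emph{constraint} $c$ is a column $j(c)$ together with a set $E_c\subseteq R_{j(c)}$ of size $r+1$. Its \emph{normal} $\nu_c$ is a vector spanning $N(E_c)$. This is the constraint matrix of \cite{PBN,AWA}, except that we keep all subsets of size $r+1$. For general $A$, linear dependence of the normals defines a fixed matroid on the constraints. A \emph{circuit} is a minimal dependent set. The first part of the next lemma is essentially known \cite{PBN15}, and the second is the key step.

\begin{lemma}\label{lem:circuit}
Let $Q$ be a circuit, and let $E_Q=\bigcup_{c\in Q}E_c$.

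(i) The normals of $Q$ span $N(E_Q)$.

(ii) There are numbers $u_i$ and $v_c$ such that $w(i,j(c))=u_i+v_c$ for all $c\in Q$ and $i\in E_c$.
\end{lemma}

\begin{proof}
Put $q=|Q|$ and $h=|E_Q|$, and discard the rows outside $E_Q$. Let $\mathcal Z$ be the space of $h\times q$ matrices with zero row sums whose column $c$ is supported on $E_c$. It has dimension $q(r+1)-h$, and its members have rank at most $q-1$. Define
\[
\mathcal J=\{(Z,A)\in\mathcal Z\times\CC^{h\times r}:\ \rank Z=q-1,\ A^\top Z=0\}.
\]
For general $A$, the normals of $Q$ satisfy a unique dependence up to scale, and its coefficients are nonzero. So the fiber of $\mathcal J$ over $A$ consists of the nonzero multiples of one matrix. On the other hand, $\mathcal J$ is a vector bundle of rank $r(h-q+1)$ over an open subset of $\mathcal Z$, and is therefore irreducible. Counting its dimension in both ways gives
\[
hr+1=q(r+1)-h+r(h-q+1).
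\]
Thus $q-1=h-r$, which proves (i).

Let $Z_c$ denote column $c$ of $Z$. If $(Z,A)\in\mathcal J$ and $A$ is general, \eqref{eq:deriv} gives
\begin{equation}\label{eq:J}
\sum_{c\in Q}Z_c^\top D_{j(c)}A=\sum_{c\in Q}Z_c^\top\dot A=0.
\end{equation}
By irreducibility, the left side vanishes on all of $\mathcal J$. Fix $(Z_0,A_0)\in\mathcal J$ such that the first column $\xi$ of $A_0$ has no zero entry. If $Z\in\mathcal Z$ has rank $q-1$ and $\xi^\top Z=0$, then $(Z,[\xi\,|\,0])\in\mathcal J$, and hence
\[
\sum_{c\in Q}\ \sum_{i\in E_c}w(i,j(c))\,\xi_iZ(i,c)=0.
\]
Such matrices $Z$ are dense in the linear space $\{Z\in\mathcal Z:\xi^\top Z=0\}$, because $Z_0$ is one of them. The identity therefore holds on that whole space. There, $(\xi_iZ(i,c))$ runs through all matrices with the prescribed support and zero row and column sums. The orthogonal complement of these matrices consists of the functions $u_i+v_c$.
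\end{proof}

The following lemma explains the role of \eqref{eq:count}. Its first part uses only finite completability.

\begin{lemma}\label{lem:conn}
(i) $\sum_jN(R_j)=N([n_1])$.

(ii) Any two distinct constraints lie in a common circuit.
\end{lemma}

\begin{proof}
If (i) fails, some $u\notin\col A$ is orthogonal to every $N(R_j)$. Then $u$ agrees on $R_j$ with $A\gamma_j$ for some $\gamma_j\in\CC^r$. For general $B$, the matrix whose $j$-th column is $B(j,1)(u-A\gamma_j)$ is a nonzero tangent vector vanishing on $\Omega$. This contradicts finite completability.

For (ii), recall that a matroid splits into components, that two distinct elements share a component exactly when they share a circuit, and that the ranks of the components add up to the total rank \cite{Oxley}. Three distinct subsets of size $r+1$ of an $(r+2)$-subset of $R_j$ form a circuit, since their normals are pairwise independent and lie in a plane. Hence all constraints from one column lie in one component, and the components define a partition $J_1,\dots,J_h$ of the columns. Consider the circuits through a fixed constraint of the $l$-th component. By Lemma \ref{lem:circuit}(i) and \eqref{eq:union}, this component spans $N(R(J_l))$. Part (i) now gives $\sum_l(|R(J_l)|-r)=n_1-r$, so $C_r$ forces $h=1$.
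\end{proof}

We can now determine the diagonal symmetries.

\begin{proposition}\label{prop:sym}
Assume $S_r$ and $C_r$. If $e^{tw}\odot\cV=\cV$ for all $t$, then $w\in\cL$.
\end{proposition}

\begin{proof}
Fix a general $A$, and take $\dot A$ from Lemma \ref{lem:deriv}. Call a set $R$ of at least $r+1$ rows \emph{good} if $(\dot A-DA)_R=A_R\Gamma$ for some diagonal $D$ and some $\Gamma$. Each $E_c$ is good by \eqref{eq:deriv}. For a circuit $Q$, let $D$ have the diagonal entries $u_i$ of Lemma \ref{lem:circuit}(ii). For $c\in Q$,
\[
\nu_c^\top(\dot A-DA)=\nu_c^\top(D_{j(c)}-D)A=v_c\,\nu_c^\top A=0.
\]
These normals span $N(E_Q)$, so $E_Q$ is good.

Suppose that two good sets, with data $(D,\Gamma)$ and $(D',\Gamma')$, share at least $r+1$ rows. By Lemma \ref{lem:scalar}, $D-D'$ is constant on the shared rows. After adding a scalar matrix to $D'$ and subtracting the same scalar from $\Gamma'$, we have $D=D'$ there, and hence $\Gamma=\Gamma'$. So the union is good.

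Every row contains a sample. Applying Lemma \ref{lem:conn}(ii) to the circuits through one constraint, we find that $[n_1]$ is good, say with diagonal matrix $D$. By \eqref{eq:deriv} and Lemma \ref{lem:scalar}, $D_j-D$ is a constant $v_j$ on $R_j$. Thus $w(i,j)=D_{ii}+v_j$.
\end{proof}

\subsection{Position Analysis}

Let $G$ be the bipartite graph whose vertices are the rows and columns and whose edges are the samples. As in \cite{GTT}, we finish with a theorem of Whitney \cite{Whitney}, \cite[Section 5.3]{Oxley}, which we restate.

\begin{lemma}\label{lem:whitney}
Let $G$ and $G'$ be simple graphs without isolated vertices, and let $G$ be $3$-connected. Every isomorphism between their cycle matroids is induced by a graph isomorphism.
\end{lemma}

Its connectivity hypothesis follows from our assumptions.

\begin{lemma}\label{lem:three}
Under $S_r$ and $C_r$, the graph $G$ is $3$-connected.
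\end{lemma}

\begin{proof}
Otherwise the vertex set is $X_1\cup X_2$, where $|X_1\cap X_2|\le2$, neither set contains the other, and each edge lies within one of them. Finite completability gives every vertex degree at least $r$. So each $X_l$ contains $r$ rows or $r$ columns.

Suppose first that $X_1\cap X_2$ has fewer than $r$ rows and fewer than $r$ columns. Choose a rank-one matrix $\Gamma$ with $a_i\Gamma=0$ and $\Gamma b_j^\top=0$ for these rows and columns. Put $\alpha_i=a_i\Gamma$ and $\beta_j=-b_j\Gamma^\top$ on $X_1$, and put them equal to zero on $X_2$. The tangent vector $\alpha B^\top+A\beta^\top$ vanishes on $\Omega$, so it is zero. Hence $\alpha=A\Gamma'$ and $\beta=-B\Gamma'^\top$ for a single $\Gamma'$. But $X_1$ gives $\Gamma'=\Gamma$ and $X_2$ gives $\Gamma'=0$, a contradiction.

In the remaining cases $r=2$, and $X_1\cap X_2$ consists of two rows or two columns. If it consists of two rows, the columns split into nonempty sets with $|R(J_1)|+|R(J_2)|\le n_1+2$, contrary to \eqref{eq:count}. If it consists of two columns, the rows split into two nonempty sets. Let $D$ be the diagonal indicator of the rows in $X_1$. For any stress $\omega$, the matrix $A^\top D\omega$ vanishes outside the two shared columns, and $A^\top D\omega B=0$. Two rows of $B$ are independent, so $A^\top D\omega=0$. Now $S_r$ gives $\col(DA)\subseteq\col A$, contrary to Lemma \ref{lem:scalar}.
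\end{proof}

The main result for matrices follows.

\begin{theorem}\label{thm:matrix}
Let $U$ be a generic $n_1\times n_2$ matrix of rank $r$, where $2\le r<\min\{n_1,n_2\}$.

(i) If $C_r$ fails, the values do not determine $U$.

(ii) If $S_r$ and $C_r$ hold, every admissible unlabeled completion, of any size, is correct.

In particular, for a pattern satisfying $S_r$, the values determine $U$ if and only if $C_r$ holds.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:nec}, we may assume that every column has at least $r+1$ samples and that some partition violates \eqref{eq:count}. For each $l$, choose an ordered set of $r$ rows in $R(J_l)$. Factor the submatrix of $U$ on $R(J_l)\times J_l$ as $A_lB_l^\top$, with the chosen rows of $A_l$ forming the identity matrix. Stack the $A_l$, identifying their chosen rows and keeping all other rows separate. This uses $r+\sum_l(|R(J_l)|-r)\le n_1$ rows, and we pad with zero rows. Together with the $B_l$, it gives an $n_1\times n_2$ matrix of rank at most $r$ that contains every sampled value in its original column.

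Exchanging two of the chosen rows for $l=1$ gives a second such completion. The two placements partition $\Omega$ into columns in the true way, and they partition it into rows in two different ways. At least one of them is therefore not correct.

(ii) Let the competing model have size $n'_1\times n'_2$ and rank $s$. Put $N=n_1+n_2$ and $N'=n'_1+n'_2$. Lemma \ref{lem:fit} and Proposition \ref{prop:sym} give $\cL'\subseteq\cL$ and $\dim\cL'=N'-1$, so $N'\le N$. Lemma \ref{lem:rank} gives $s\le r<N/2$. Hence
\[
r(N-r)=s(N'-s)\le s(N-s)\le r(N-r).
\]
It follows that $s=r$, $N'=N$ and $\cL'=\cL$.

The space $\cL$ is the row space of the signed incidence matrix of $G$, with edges directed from rows to columns. It therefore determines the cycle matroid of $G$. The same holds for $\cL'$ and the graph $G'$ of $\varphi(\Omega)$, which has no isolated vertex by Lemma \ref{lem:fit}(iii). By Lemmas \ref{lem:whitney} and \ref{lem:three}, $\varphi$ is induced by a graph isomorphism. As $G$ is connected, this isomorphism preserves or exchanges the two sides, so it is a relabeling. After undoing it, we have $\pi(U')=\pi(U)\in\cV^\circ$, and $\col U'=\col U$ by Lemma \ref{lem:tangent}. Every column has at least $r$ samples, so $U'=U$.
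\end{proof}

For square matrices, the stress test needs no additional condition.

\begin{corollary}\label{cor:square}
If $\Omega$ and its transpose both satisfy $S_r$, then the conclusion of Theorem \ref{thm:matrix}(ii) holds. This applies to every finitely completable $n\times n$ pattern with a stress of rank $n-r$.
\end{corollary}

\begin{proof}
We verify $C_r$. A column with at most $r$ samples is zero in every stress. This would put a coordinate vector in $\col B$, which is impossible. Suppose that a partition violates \eqref{eq:count}. The spaces $N(R(J_l))$ span $N([n_1])$ by Lemma \ref{lem:conn}(i), so their sum is direct. Let $D$ be the diagonal indicator of $J_1$. Column $j$ of a stress $\omega$ lies in $N(R_j)$, so $\omega B=0$ implies $\omega DB=0$. Thus $\col(DB)\subseteq\col B$, contrary to Lemma \ref{lem:scalar}.
\end{proof}

The next corollary turns any sufficient condition for finite completability into one for unlabeled recovery. Its proof uses vertex deletion, as does the labeled theory in \cite{JJT}.

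\begin{corollary}\label{cor:plus}
If $\Omega$ is finitely completable in rank $r+1$, then the conclusion of Theorem \ref{thm:matrix}(ii) holds in rank $r$.
\end{corollary}

\begin{proof}
Every column has at least $r+1$ samples. In rank $r+1$, the samples in a nonempty set $J$ of columns depend on at most $(r+1)(|R(J)|-r-1+|J|)$ parameters. So every partition satisfies $\sum_l(|R(J_l)|-r-1)\ge n_1-r-1$. This implies $C_r$.

Fix a column $j$. A generic matrix of rank $r+1$ can be written as $[A\,|\,a][B\,|\,b]^\top$, where row $j$ of $[B\,|\,b]$ is $(0,\dots,0,1)$ and all other entries of the factors are generic. Take a tangent vector in rank $r$ at $AB^\top$ with column $j$ deleted. Extended by a zero column, it is tangent in rank $r+1$ at $[A\,|\,a][B\,|\,b]^\top$. If it vanishes on the samples, it is therefore zero. Hence the pattern with column $j$ deleted is finitely completable in rank $r$. So is $\Omega$, because $|R_j|\ge r$.

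The stress spaces of these two patterns differ in dimension by $|R_j|-r$. Therefore the $j$-th columns of the stresses of $\Omega$ fill $N(R_j)$. This holds for all $j$, and Lemma \ref{lem:conn}(i) gives $S_r$.
\end{proof}

\begin{remark}
The stress test alone does not suffice for rectangular matrices. Take two fully sampled blocks that together meet every row and column, and that share exactly $r$ rows and no column. Let each have more than $r$ rows and at least as many columns as rows. The pattern is uniquely completable, and stresses of maximal rank on the two blocks add up to a stress of rank $n_1-r$. However, the two blocks violate \eqref{eq:count}.
\end{remark}

\begin{remark}
Nor can $S_r$ be replaced by unique completability. Let $r=2$, and sample the blocks
\[
\{1,2,3\}\times\{1,2,3\},\qquad\{1,4,5\}\times\{1,4,5\},\qquad\{2,4,6\}\times\{2,6,7\}
\]
of a $6\times7$ matrix. Columns $1$ and $2$ have five samples each and together meet all rows, so $C_2$ holds. A factorization of the first block determines $a_4$, then $b_4,\dots,b_7$, and then $a_5$ and $a_6$. Thus the pattern is uniquely completable. The same procedure succeeds after the values in rows $4$ and $6$ of the third block are exchanged, because that block stays singular. This gives an incorrect unlabeled completion.
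\end{remark}

\section{Tensor Cases}\label{sec:tensor}

We treat all models at once, including those with $d=2$. Let $n_1=\dots=n_d=n>\max\{m^d,2dm\}$. In this section competitors have the same size as $U$, but their model is arbitrary.

\subsection{Deterministic Analysis}

A \emph{box} is a set $I=I_1\times\dots\times I_d\subseteq\cP$. It \emph{omits} the slices of mode $k$ with indices outside $I_k$. It is \emph{large} if it omits at most $n/(20d)$ slices in total. Each side of a large box has more than $dm$ elements. Write $I_{-k}=\prod_{l\ne k}I_l$.

{\bf Assumption $\mathcal A_{\underline m}$}: Every large box $I\ne\cP$ omits a slice, say of mode $k$ and index $i$, that contains $m_k+1$ scattered samples $(i,y)$ with $y\in I_{-k}$.

{\bf Assumption $\mathcal B_m$}: Every tensor with all mode ranks at most $(d+1)m^2$ that vanishes on $\Omega$ also vanishes on a box omitting at most $n/(20d^2)$ slices.

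We use $\mathcal B_m$ to establish an identity on a large box, and $\mathcal A_{\underline m}$ to add the omitted slices one at a time. A similar absorption of vertices is used for random graphs in \cite{LNPR}. The following lemma performs one step.

\begin{lemma}\label{lem:step}
Let two tensors of mode-$k$ rank at most $m_k$ agree on a large box $I$ and at $m_k$ scattered positions $(i,y)$ with $y\in I_{-k}$. If one of them is generic in $\cM$, they agree on the box obtained by adding $i$ to $I_k$.
\end{lemma}

\begin{proof}
These $m_k$ columns and any $m_k$ rows from $I_k$ form an invertible block, by Lemma \ref{lem:block}(i). Each remaining entry $(i,y)$ with $y\in I_{-k}$ is determined by the vanishing of the minor that borders this block.
\end{proof}

We first compare two models when the positions are known.

\begin{lemma}\label{lem:labeled}
Assume $\mathcal A_{\underline m}$ and $\mathcal B_m$. Let $W$ be generic in $\cM$, and let $W'$ be generic in a model with mode ranks at most $dm$. If $\pi(W)=\pi(W')$, then $W=W'$. Moreover, $\Omega$ is finitely completable.
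\end{lemma}

\begin{proof}
By $\mathcal B_m$, the two tensors agree on a large box. Its sides exceed $dm$, so Lemma \ref{lem:block}(i), applied to each model, shows that their mode ranks are equal. Now $\mathcal A_{\underline m}$ and Lemma \ref{lem:step} enlarge the box until it is $\cP$.

If $\dim\cV<\dim\cM$, the fiber through $W$ has an irreducible component of positive dimension containing $W$. This component lies in none of the countably many proper subvarieties of $\cM$ defined over $\QQ$. It therefore contains a second generic point, which we have just excluded.
\end{proof}

The next proposition is the counterpart of Proposition \ref{prop:sym}.

\begin{proposition}\label{prop:tsym}
Assume $\mathcal A_{\underline m}$ and $\mathcal B_m$. If $w\in\mathbb Z^\Omega$ and $2^w\odot\cV=\cV$, then $w\in\cL$.
\end{proposition}

\begin{proof}
Multiplication by $2^w$ preserves the generic points of $\cV$. Hence for each generic $W\in\cM$ there is a generic $W'\in\cM$ with $\pi(W')=2^w\odot\pi(W)$. Take one such pair $W_1,W'_1$, and let $S=W'_1/W_1$ entrywise. Take a second pair $W_2,W'_2$ with $W_2$ generic over the field generated by the entries of $S$.

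The tensor $W'_1\odot W_2-W_1\odot W'_2$ has mode ranks at most $2m^2$ and vanishes on $\Omega$. Thus
\begin{equation}\label{eq:S}
W'_2=S\odot W_2
\end{equation}
holds on $\Omega$ and on a large box $I$.

We claim that $S$ has rank one on any scattered $(m_k+1)$-block of mode $k$ where \eqref{eq:S} holds. On such a block, $\det(S\odot W_2)=0$. By the choice of $W_2$ and Lemma \ref{lem:block}(ii), $\det(S\odot X)$ vanishes for all singular $X$. It is therefore a constant multiple of the irreducible polynomial $\det X$. So the product of the entries of $S$ along a permutation does not depend on the permutation. These entries are nonzero, and comparing permutations that differ by a transposition shows that all $2\times2$ minors vanish. This proves the claim.

For $i,i'\in I_k$, the ratio $S(i,y)/S(i',y)$ is thus the same for any two scattered elements of $I_{-k}$. Any two elements of $I_{-k}$ are both scattered from a third, so the ratio does not depend on $y$. This holds in every mode, so $S$ has rank one on $I$.

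If $I\ne\cP$, take the slice and the $m_k+1$ samples supplied by $\mathcal A_{\underline m}$. Apply the claim to the block formed by these samples and $m_k$ rows from $I_k$. It shows that some rank-one tensor $S_0$ agrees with $S$ on $I$ and at these samples. By Lemma \ref{lem:step}, $W'_j=S_0\odot W_j$ on the enlarged box for $j=1,2$. Hence $S$ has rank one and \eqref{eq:S} holds on the enlarged box. Repeating this step shows that $S$ has rank one on $\cP$. So $w$ is the restriction of the additive function $\log_2|S|$.
\end{proof}

Whitney's theorem is not available for $d>2$. In its place we use the fact that the functions of a single coordinate are closed under squaring.

\begin{lemma}\label{lem:positions}
Assume $\mathcal A_{\underline m}$ and $\mathcal B_m$. Suppose that $\varphi:\Omega\to\cP$ satisfies $\cL'\subseteq\cL$, and that $\pi'$ is injective on additive functions. Then $\varphi$ extends to a relabeling.
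\end{lemma}

\begin{proof}
By dimension, $\cL'=\cL$, and each $f\in\cL$ has a unique additive extension $\widehat f$ to $\cP$. Let $\cL'_k$ be the $n$-dimensional space of functions of $\varphi(x)_k$, so that $\cL=\sum_k\cL'_k$. For $f\in\cL'_k$ we have $f^2\in\cL'_k$. The tensor $\widehat{f^2}-(\widehat f)^2$ vanishes on $\Omega$ and has mode ranks at most $3$, so $\mathcal B_m$ applies to it. The functions $f$ for which it vanishes on a given box form a closed set. A vector space is not a finite union of proper closed sets, so one box works for all $f\in\cL'_k$. Intersecting these $d$ boxes gives a large box $I$ on which
\begin{equation}\label{eq:square}
\widehat{f^2}=(\widehat f)^2\qquad\text{for all }k\text{ and all }f\in\cL'_k.
\end{equation}

Write $\widehat f=\sum_lu_l(x_l)$. Taking a difference in two distinct modes $l,l'$ in \eqref{eq:square} gives
\[
\bigl(u_l(i)-u_l(i')\bigr)\bigl(u_{l'}(j)-u_{l'}(j')\bigr)=0\qquad(i,i'\in I_l,\ j,j'\in I_{l'}).
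\]
Thus $\widehat f$ depends on at most one coordinate on $I$. By the same finite union argument, one coordinate $\sigma(k)$ works for all $f\in\cL'_k$. The extensions of members of $\cL$ are all the additive functions, so $\sigma$ is onto. After permuting the modes, we may assume that on $I$
\begin{equation}\label{eq:one}
\widehat f\text{ depends only on }x_k\qquad\text{for all }k\text{ and all }f\in\cL'_k.
\end{equation}

Suppose that $I\ne\cP$. Assumption $\mathcal A_{\underline m}$ gives an omitted slice, of mode $l$ and index $i$, with two scattered samples $(i,y)$ and $(i,y')$, where $y,y'\in I_{-l}$. Fix $i_0\in I_l$. We show that \eqref{eq:square} and \eqref{eq:one} persist when $i$ is added to $I_l$.

Let $k\ne l$ and $f\in\cL'_k$, and put $c(f)=u_l(i)-u_l(i_0)$. The identity \eqref{eq:square} holds at both samples and at $(i_0,y)$ and $(i_0,y')$. Therefore
\[
c(f)\bigl(2\widehat f(i_0,y)+c(f)\bigr)=c(f^2)=c(f)\bigl(2\widehat f(i_0,y')+c(f)\bigr).
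\]
So the product of the linear forms $c(f)$ and $\widehat f(i_0,y)-\widehat f(i_0,y')$ vanishes on $\cL'_k$. The second form is not identically zero. Otherwise, by \eqref{eq:one}, no additive function could distinguish the different $k$-th coordinates of $y$ and $y'$. Hence $c$ vanishes on $\cL'_k$, and both $\widehat f$ and $\widehat{f^2}$ repeat at index $i$ their values at $i_0$.

For $k=l$, both extensions are constant on $\{i\}\times I_{-l}$, by additivity. There \eqref{eq:square} follows from its validity at the sample $(i,y)$.

Repeating this step, we obtain \eqref{eq:one} on $\cP$. Since $\dim\cL'_k=n$, the functions of $\varphi(x)_k$ on $\Omega$ are exactly the functions of $x_k$. Hence $\varphi(x)_k=\tau_k(x_k)$ for a permutation $\tau_k$ of $[n]$.
\end{proof}

These results combine as follows.

\begin{theorem}\label{thm:tensor}
Let $U$ be generic in a model with mode ranks $\underline m$. If $\mathcal A_{\underline m}$ and $\mathcal B_m$ hold, then the values determine $U$. That is, up to a relabeling, they determine the positions, the model and every entry.
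\end{theorem}

\begin{proof}
Take an admissible unlabeled completion of the same size. Lemma \ref{lem:fit} applies, by Lemma \ref{lem:labeled}. The space $\cL'$ is spanned by indicator functions of slices, so Proposition \ref{prop:tsym} gives $\cL'\subseteq\cL$. By Lemma \ref{lem:positions}, we may relabel so that $\varphi$ is the identity on $\Omega$.

If $U'$ has mode-$k$ rank $m'_k$, linear maps in mode $k$ sweep out a subspace of $\cM'$ of dimension $nm'_k$. By the Tucker parametrization of $\cM$,
\[
nm'_k\le\dim\cM'\le\dim\cM\le dmn+m^d<(dm+1)n.
\]
Thus $m'_k\le dm$, and Lemma \ref{lem:labeled} gives $U'=U$. This tensor is generic in both models, so $\cM'=\cM$.
\end{proof}

\subsection{Probabilistic Analysis}

Fix $d$ and $\underline m$, and let $n\to\infty$. Each position is sampled independently with probability $p$, and $\lambda=pn^{d-1}$ is the expected number of samples in a slice. ``With high probability'' means with probability tending to one.

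The first lemma extends to tensors an observation on sparse low-rank matrices \cite{GL}.

\begin{lemma}\label{lem:sparse}
For all $d,R\ge1$ and $\delta>0$ there is $\epsilon>0$ with the following property. An order-$d$ tensor with mode ranks at most $R$ and at most $\epsilon n^d$ nonzero entries vanishes on a box omitting at most $\delta n$ slices.
\end{lemma}

\begin{proof}
For $d=1$, take $\epsilon=\delta$. For $d>1$, let $\epsilon'$ work for $(d-1,R,\delta/(2R))$, and put $\epsilon=\epsilon'\delta/2$. At most $\delta n/2$ slices of mode $1$ have more than $\epsilon'n^{d-1}$ nonzero entries, and we omit them. The remaining slices of mode $1$ are spanned by at most $R$ of their number. Apply the induction hypothesis to these and intersect the resulting boxes.
\end{proof}

The next lemma makes the idea of \cite{AWA} quantitative. A few samples leave finitely many candidate varieties, and the remaining samples eliminate the false ones. The counting is a sample compression argument in the sense of \cite{LW}.

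\begin{lemma}\label{lem:B}
If $\lambda\ge\log n$, then $\mathcal B_m$ holds with high probability.
\end{lemma}

\begin{proof}
Put $R=(d+1)m^2$, and take $\epsilon$ from Lemma \ref{lem:sparse} with $\delta=1/(20d^2)$. The Tucker decomposition parametrizes all tensors with mode ranks at most $R$ by $\theta\in\CC^D$, where $D=R^d+dRn$. The entry at position $x$ is a polynomial $P_x(\theta)$ of degree $d+1$.

Fix an order on $\cP$. Given $F\subseteq\cP$, start from $Y=\CC^D$ and go through $F$ in this order. At each $x$, require that $P_x$ does not vanish identically on $Y$, and replace $Y$ by an irreducible component of $Y\cap\{P_x=0\}$. Let $\mathcal Y(F)$ be the set of possible outcomes. It is empty if $|F|>D$. By B\'ezout's inequality \cite{Heintz}, the degrees of the components at each step add up to at most $(d+1)\deg Y$. Hence $|\mathcal Y(F)|\le(d+1)^{|F|}$. Let $\Lambda(Y)$ be the set of $x$ for which $P_x$ does not vanish identically on $Y$. For $Y\in\mathcal Y(F)$, it is disjoint from $F$.

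Suppose that the tensor with parameter $\theta$ vanishes on $\Omega$. Go through $\Omega$ in order, skipping the polynomials that vanish on the current variety, and always choosing a component that contains $\theta$. This gives $F\subseteq\Omega$ and $Y\in\mathcal Y(F)$ such that $\Lambda(Y)$ is disjoint from $\Omega$ and contains the support of the tensor. So the probability that some such tensor has more than $\epsilon n^d$ nonzero entries is at most
\[
\sum_{j=0}^D\binom{n^d}{j}p^j(d+1)^j(1-p)^{\epsilon n^d}
\le\left(\frac{e(d+1)\lambda n}{D}\right)^De^{-\epsilon\lambda n}
\]
for large $n$. Since $n\le D\le2dRn$, this is at most $\exp(O(n\log\lambda)-\epsilon\lambda n)$, which tends to zero. Lemma \ref{lem:sparse} finishes the proof.
\end{proof}

Let $\mathcal E$ be the event that, for every $k$, every slice of mode $k$ contains at least $m_k+1$ samples. With high probability, the failure of $\mathcal E$ is the only obstruction to $\mathcal A_{\underline m}$.

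\begin{lemma}\label{lem:A}
If $\lambda\ge\log n$, the probability that $\mathcal E$ holds and $\mathcal A_{\underline m}$ fails tends to zero.
\end{lemma}

\begin{proof}
Put $K=m+4d$. Fix a slice, and forbid at most $n/(20d)$ other slices. Suppose that it has no $K$ scattered samples avoiding the forbidden slices. Then a maximal scattered family of such samples has size $j<K$. At least $(n-n/(20d)-K)^{d-1}\ge0.9n^{d-1}$ positions would extend this family, and none of them is sampled. For large $n$, the probability of this event is at most
\begin{equation}\label{eq:rho}
\sum_{j<K}\lambda^je^{-0.9\lambda}\le\rho:=e^{-0.8\lambda}.
\end{equation}

Call a nonempty set $X$ of at most $n/(20d)$ slices \emph{bad} if the box omitting $X$ violates $\mathcal A_{\underline m}$. For different members of $X$, the sets of positions lying in that member and in no other are disjoint. Hence the expected number of bad sets of size $b$ is at most $(edn\rho/b)^b$. If $\lambda\ge2\log n$, the sum over all $b\ge1$ tends to zero. Otherwise the sum over $b\ge n^{1/4}$ does. It remains to treat $\log n\le\lambda\le2\log n$ and $b<n^{1/4}$.

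Call a slice \emph{light} if it has no $K$ scattered samples, and \emph{heavy} otherwise. The following hold with high probability.

(a) The samples of each light slice are scattered. Indeed, the expected number of ways to choose a slice and two of its samples that share another slice is $O(\lambda^2)$. Apply \eqref{eq:rho}, forbidding the other slices of these two samples. The expected number of violations is $O(\lambda^2\rho)=o(1)$.

(b) No two distinct light slices contain samples $x$ and $x'$, respectively, that are equal or share a slice. The expected number of such pairs $x,x'$ is $O(n\lambda^2)$. For each of the two slices, forbid all other slices of $x$ and $x'$. The two events in \eqref{eq:rho} are then independent of each other and of the sampling of $x$ and $x'$. The expected number of violations is $O(n\lambda^2\rho^2)=o(1)$.

(c) For each set of $b$ slices with $1\le b<n^{1/4}$, fewer than $2b$ samples lie in two or more of them. There are at most $b^2n^{d-2}$ such positions, so the failure probability is at most
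\[
\sum_{1\le b<n^{1/4}}\left(\frac{edn}{b}\right)^b\left(\frac{eb\lambda}{2n}\right)^{2b}=o(1).
\]

Assume $\mathcal E$ and (a)--(c), and let $X$ be bad of size $b<n^{1/4}$. By $\mathcal E$ and (a), each light member of $X$ shares a sample with another member. By (b), that member is heavy, and different light members give different heavy members. So at least $b/2$ members are heavy. Each of them has at least $K-m=4d$ samples lying in another member. A sample lies in $d$ slices, so there are at least $2b$ such samples, contrary to (c).
\end{proof}

We arrive at the exact criterion for random sampling.

\begin{theorem}\label{thm:random}
Fix $d\ge2$ and $\underline m$. For each $n$, let $U$ be generic in any model of size $n\times\dots\times n$ with mode ranks $\underline m$, and let $p=p(n)$ be arbitrary. With high probability, the following statements are equivalent:

(i) the values determine $U$;

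(ii) for every $k$, every slice of mode $k$ contains at least $m_k+1$ samples.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:nec}, (i) always implies (ii). If $\lambda\ge\log n$, the converse holds with high probability by Lemmas \ref{lem:B} and \ref{lem:A} and Theorem \ref{thm:tensor}. If $\lambda\le\log n$, each of the $n$ slices of mode $1$ independently has at most one sample with probability at least $(1-o(1))(\log n)/n$. So (ii) fails with high probability.
\end{proof}

This locates the threshold and gives the limiting probability inside its window.

\begin{corollary}\label{cor:window}
Let $h$ be the number of modes with $m_k=m$. If
\[
p=\frac{\log n+m\log\log n+c}{n^{d-1}}
\]
for a constant $c$, then the probability that the values determine $U$ tends to $\exp(-he^{-c}/m!)$. It tends to one if $c=c(n)\to\infty$, and to zero if $c(n)\to-\infty$. Here $m=r$ for matrices and CP tensors of rank $r$, $m$ is the largest Tucker rank for Tucker tensors, and $m=\max_ku_{k-1}u_k$ for TT tensors.
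\end{corollary}

\begin{proof}
A slice of mode $k$ has at most $m_k$ samples with probability $(1+o(1))\lambda^{m_k}e^{-\lambda}/m_k!$. This is $(1+o(1))e^{-c}/(m!\,n)$ if $m_k=m$, and $o(1/n)$ otherwise. For a fixed number of slices, the joint probability is asymptotic to the product. The lower bound holds because decreasing events are positively correlated. The upper bound follows by ignoring the shared positions, which form an $O(1/n)$ fraction of each slice. By the method of factorial moments, the number of slices violating $\mathcal E$ is asymptotically Poisson with mean $he^{-c}/m!$. Now apply Theorem \ref{thm:random}. The cases $c\to\pm\infty$ follow because $\mathcal E$ is an increasing event.
\end{proof}

\begin{remark}
Even when the positions and the model are known, each slice of mode $k$ needs $m_k$ samples. Otherwise some nonzero linear combination of the slices of that mode vanishes at its samples and can be added to it. Under random sampling, hiding the positions and the model therefore raises the required minimum by at most one sample per slice.
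\end{remark}

\section{Conclusions}\label{sec:concl}

We have used the principle behind rank determination, that generic data do not fit an overdetermined model by accident, to recover the positions of the samples. The positions are encoded in the diagonal symmetries of the variety of sample vectors. For matrix patterns that pass the stress test, this gives a necessary and sufficient condition for recovering the size, the rank and the matrix from the values alone. For randomly sampled matrices and tensors of fixed mode ranks, it gives the exact criterion and the sharp threshold, with the format and the rank vector unknown.

Three questions remain open. We have not characterized unlabeled recovery for uniquely completable patterns that fail $S_r$ in both orientations, where $C_r$ is necessary but not sufficient. Our tensor results assume that the order and the size are known. Finally, we do not know whether the positions can be recovered efficiently.

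\begin{thebibliography}{99}

\bibitem{SC} A. Singer and M. Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 31, pp. 1621--1641, 2010.

\bibitem{KTT} F. J. Kir\'aly, L. Theran and R. Tomioka, ``The algebraic combinatorial approach for low-rank matrix completion,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.

\bibitem{PBN} D. Pimentel-Alarc\'on, N. Boston and R. Nowak, ``A characterization of deterministic sampling patterns for low-rank matrix completion,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 10, 2016.

\bibitem{JJT} B. Jackson, T. Jord\'an and S. Tanigawa, ``Unique low rank completability of partially filled matrices,'' \emph{J. Combin. Theory Ser. B}, vol. 121, pp. 432--462, 2016.

\bibitem{HT} H. Hamaguchi and S. Tanigawa, ``Sample complexity of low-rank tensor recovery from uniformly random entries,'' arXiv:2408.03504, 2024.

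\bibitem{PN} D. Pimentel-Alarc\'on and R. Nowak, ``A converse to low-rank matrix completion,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{AWA} M. Ashraphijuo, X. Wang and V. Aggarwal, ``Rank determination for low-rank data completion,'' arXiv:1707.00622, 2017.

\bibitem{UHV} J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, ``Unlabeled sensing with random linear measurements,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, pp. 3237--3253, 2018.

\bibitem{YPT} Y. Yao, L. Peng and M. C. Tsakiris, ``Unlabeled principal component analysis and matrix completion,'' arXiv:2101.09446.

\bibitem{GTT} S. J. Gortler, L. Theran and D. P. Thurston, ``Generic unlabeled global rigidity,'' \emph{Forum Math. Sigma}, vol. 7, e21, 2019; arXiv:1806.08688.

\bibitem{GGJ} D. Garamv\"olgyi, S. J. Gortler and T. Jord\'an, ``Globally rigid graphs are fully reconstructible,'' \emph{Forum Math. Sigma}, vol. 10, 2022.

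\bibitem{Ts} M. C. Tsakiris, ``Ladder matrix recovery from permutations,'' arXiv:2207.10864, 2022.

\bibitem{GHT} S. J. Gortler, A. D. Healy and D. P. Thurston, ``Characterizing generic global rigidity,'' \emph{Amer. J. Math.}, vol. 132, 2010.

\bibitem{PBN15} D. Pimentel-Alarc\'on, N. Boston and R. Nowak, ``Deterministic conditions for subspace identifiability from incomplete sampling,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.

\bibitem{Whitney} H. Whitney, ``2-isomorphic graphs,'' \emph{Amer. J. Math.}, vol. 55, pp. 245--254, 1933.

\bibitem{LNPR} A. Lew, E. Nevo, Y. Peled and O. E. Raz, ``Sharp threshold for rigidity of random graphs,'' \emph{Bull. London Math. Soc.}, vol. 55, 2023.

\bibitem{GL} D. Gavinsky and S. Lovett, ``En route to the log-rank conjecture: new reductions and equivalent formulations,'' in \emph{Proc. ICALP}, 2014.

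\bibitem{LW} N. Littlestone and M. Warmuth, ``Relating data compression and learnability,'' technical report, University of California, Santa Cruz, 1986.

\bibitem{Heintz} J. Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol. 24, pp. 239--277, 1983.

\end{thebibliography}

\end{document}
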